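# The sharp regularity threshold for universal bulk particle statistics in one-dimensional Coulomb gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a confining potential must be for the bulk particles of a one-dimensional Coulomb gas (CG) to follow the known universal law. If the force has locally bounded variation, which covers convex potentials and Lipschitz forces, almost every particle follows this law or a Gaussian. No modulus of continuity weaker than Lipschitz is enough. For each such modulus we construct an arbitrarily small perturbation of the harmonic trap in which almost every particle has *every* probability distribution as a subsequential limit. For each Hölder exponent below one we also give an explicit potential, built on a Cantor set, in which universality fails for every particle at every large system size. All its limit laws are singular, and the fluctuation exponent of its typical particles varies continuously with the dimension of the set. A main tool is that, for any confining potential, the Poisson–Boltzmann equation holds up to half an elementary charge.

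---

To understand a universality class one needs to know where it ends. Random matrices have been the main testing ground for this question. Their eigenvalues form a log gas [1],

$$P(\mathbf x)\propto\prod_i e^{-\beta V(x_i)/2}\prod_{i<j}|x_i-x_j|^{\beta},\tag{1}$$

and in the Gaussian ensembles the extremal ones follow the Tracy–Widom law [2], while those in the bulk have Gaussian fluctuations [3]. For orthogonal polynomials of a fixed measure, necessary and sufficient conditions for sine-kernel universality are now known [4], and fractal measures have been shown to produce new classes [5].

Less is known about the boundary of universality for the 1d CG, or jellium [6–8]. Dhar *et al.* found the law of its rightmost particle in a harmonic trap [9]. Díaz Hernández Rojas, Hidalgo Calva and Pérez Castillo then derived, by a second-order expansion, a one-parameter law for the bulk particles in a convex potential of class $C^3$ [10]. Among rigorous results, Ducatez proved exponential decay of correlations when the background charge density lies between two positive constants [11]. Chafaï, García-Zelada and Jung showed that the law of the rightmost particle depends on the background near the edge [12]. These works concern convex potentials, for which every particle has a log-concave law, and the loss of universality in Ref. [12] occurs at the edge. A Cantor potential has been studied for noninteracting particles [13].

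Here we find the exact modulus of continuity of the force at which the bulk law of Ref. [10] is lost. We use the Hamiltonian of that work,

$$\mathcal H(\mathbf x)=N^2\sum_{i=1}^Nv(x_i)-N\alpha\sum_{i<j}|x_i-x_j|,\tag{2}$$

with $\alpha>0$ and weight $e^{-\mathcal H}$, and we order the particles as $x_1<\dots<x_N$. Throughout, $v$ is continuous, independent of $N$, and *confining*, meaning that $v(x)-\alpha|x|$ is bounded below.

Put $\tilde v(x)=(v(x)+\alpha x)/2\alpha$. The optimal position of the particle of index $cN$ is $Q(c)$, the least minimizer of $\tilde v(x)-cx$. The function $Q$ is nondecreasing on $(0,1)$, and $G(x)=|\{c:Q(c)\le x\}|$ is the cumulative distribution function (CDF) of the equilibrium measure. For $\Delta>0$, the edge and bulk CDFs of Refs. [9,10] are determined by

$$E_\Delta'(W)\propto e^{-W^2/2}E_\Delta(W+\Delta),\qquad F_\Delta'(W)\propto e^{-W^2/2}E_\Delta(\Delta+W)E_\Delta(\Delta-W).\tag{3}$$

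We complete the family with $F_0=\Phi$, the standard Gaussian CDF. The departure of particle $K$ from universality is

$$d_K=\inf_{\Delta\ge0,\ a\in\mathbb R,\ s>0}\ \sup_w\left|\mathrm{Prob}[x_K\le w]-F_\Delta\!\left(\frac{w-a}{s}\right)\right|.\tag{4}$$

A Gaussian with the same terciles as $x_K$ shows that $d_K\le1/3$ always.

We begin with the typical fluctuations. All proofs are given in the Supplemental Information.

**Theorem 1.** *Let $v$ be a difference of two convex functions, so that $v'$ has locally bounded variation. For almost every $c\in(0,1)$, the position $x_{\lceil cN\rceil}$, suitably centered and scaled, converges in law to $F_\Delta$ with $\Delta^2=2\alpha Q'(c)$. Consequently*

$$\frac1N\sum_{K=1}^Nd_K\longrightarrow0.\tag{5}$$

For smooth convex $v$ this gives the value $\Delta=2\alpha/\sqrt{v''}$ of Ref. [10]. The theorem also allows equilibrium measures with infinitely many gaps, with atoms, or with a singular continuous part.

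To see how far this can be improved, let $\omega$ be an increasing concave modulus of continuity, and set

$$\|f\|_\omega=\|f\|_\infty+\|f'\|_\infty+\sup_{0<|x-x'|\le1}\frac{|f'(x)-f'(x')|}{\omega(|x-x'|)}.\tag{6}$$

**Theorem 2.** *Suppose that $\omega(t)/t\to\infty$ as $t\to0$. There are potentials $v=x^2/2+f$, with $\|f\|_\omega$ arbitrarily small, that have both of the following properties.*

*(a) $\limsup_{N\to\infty}\min_{1\le K\le N}d_K=1/3$.*

*(b) For almost every $c$, every probability law on $\mathbb R$ is a subsequential limit of $x_{\lceil cN\rceil}$, suitably centered and scaled.*

Theorems 1 and 2 form our first main result: **a modulus of continuity $\omega$ for the force guarantees Eq. (5) if and only if $\omega(t)=O(t)$.** Beyond this threshold, all $N$ particles can simultaneously approach the largest possible distance from the universal family.

The mechanism is a scaling one. A feature of $v$ with width $1/N$ and height $1/N^2$ changes the Boltzmann weight by a factor of order one. Its norm is of order $1/(N\omega(1/N))$, which vanishes exactly when $\omega$ is weaker than Lipschitz. We use such features to break the gas into clusters of almost independent particles. Inside a cluster we borrow from Balkema and de Haan the idea that order statistics can be made to imitate any law [14].

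The failure in Theorem 2 occurs along a sparse sequence of sizes. For Hölder forces it can occur at all large sizes. Fix $0<\theta<1$ and $(1+\theta)/2<D<1$. Let $\mathcal C\subset[0,1]$ be the symmetric two-piece Cantor set with contraction ratio $2^{-1/D}$, and let $\nu$ be its natural measure. Define

$$v(x)=\alpha\int|x-t|\,d\nu(t)+h(x),\qquad h(x)=\left[\frac{(x-a)(b-x)}{b-a}\right]^{1+\theta}\ \text{on each gap }(a,b),\tag{7}$$

with $h=0$ on $\mathcal C$ and $h=\mathrm{dist}(\cdot,\mathcal C)^{1+\theta}$ outside $[0,1]$. The force is Hölder continuous of exponent $\theta$. The equilibrium measure is $\nu$, so $G$ is a devil's staircase. Below, $\asymp$ means that a ratio is bounded above and below by positive constants independent of $N$ and $K$.

**Theorem 3.** *For the potential (7):*

*(a) Every subsequential limit law of a centered and scaled particle, with any choice of indices, is supported on a set of Hausdorff dimension at most $D$. Moreover, $\liminf_{N\to\infty}\min_Kd_K>0$.*

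*(b) For each $\varepsilon>0$ and all large $N$, all but $\varepsilon N$ particles satisfy, uniformly in $w$,*

$$\mathrm{Prob}[x_K\le w]=\Phi\!\left(\frac{NG(w)-K}{\sigma_K}\right)+O(\sigma_K^{-1}),\qquad\sigma_K^2\asymp N^{\frac{1-D}{1+D}},\tag{8}$$

*and have interquartile range $\asymp N^{-\zeta}$, where*

$$\zeta=\frac{1+3D}{2D(1+D)}.\tag{9}$$

*The constants may depend on $\varepsilon$.*

This is our second main result. The exponent $\zeta$ returns to its usual value $1$ as $D\to1$. If $h$ is removed from Eq. (7), the equilibrium measure is unchanged, but Theorem 1 makes almost every particle Gaussian. Thus the equilibrium measure alone does not determine the bulk statistics.

Theorems 1 and 3 rest on two estimates that need neither smoothness nor convexity. Let $\mathcal N_x$ count the particles in $(-\infty,x]$. Write $m(x)$ and $\sigma^2(x)$ for its mean and variance, and $\rho=m'$ for the density. Then

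$$\left|(\log\rho+N^2v)'-2\alpha N\left(m-\tfrac N2\right)\right|\le\alpha N.\tag{10}$$

With zero on the right this is the Poisson–Boltzmann equation, and the error is equivalent to changing $m$ by at most $1/2$. Next, define $w_K$ by $m(w_K)=K-\frac12$, and put $\sigma_K=\sigma(w_K)$. With an absolute constant $C$,

$$\sup_w\left|\mathrm{Prob}[x_K\le w]-\Phi\!\left(\frac{m(w)-K}{\sigma_K}\right)\right|\le\frac C{\sigma_K}.\tag{11}$$

We turn to the large deviations. For smooth potentials with $v''>0$, the rate function of Ref. [10] vanishes cubically at the optimal position. For the potential (7) and $w\in\mathcal C$ with $w>Q(c)$, we obtain

$$\psi(c,w)\equiv-\lim_{N\to\infty}N^{-3}\log\mathrm{Prob}[x_{\lceil cN\rceil}\ge w]=\alpha\int_{Q(c)}^w(G(x)-c)^2\,dx.\tag{12}$$

For almost every $c$ this equals $(w-Q(c))^{1+2D+o(1)}$ as $w\downarrow Q(c)$ in $\mathcal C$. The exponent can therefore take any value between 2 and 3.

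We close with a question that these results leave open. We do not know which moduli, between the Hölder and Lipschitz classes, allow universality to fail at every large size as in Theorem 3.

## References

[1] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010).

[2] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994); **177**, 727 (1996).

[3] J. Gustavsson, Ann. Inst. H. Poincaré Probab. Stat. **41**, 151 (2005); S. O'Rourke, J. Stat. Phys. **138**, 1045 (2010).

[4] B. Eichinger, M. Lukić and H. Woracek, arXiv:2409.18045.

[5] B. Eichinger, A. Kheifets, M. Lukić and P. Yuditskii, arXiv:2607.28379.

[6] R. J. Baxter, Proc. Cambridge Philos. Soc. **59**, 779 (1963).

[7] H. Kunz, Ann. Phys. **85**, 303 (1974).

[8] M. Aizenman and P. A. Martin, Commun. Math. Phys. **78**, 99 (1980).

[9] A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Phys. Rev. Lett. **119**, 060601 (2017); arXiv:1802.10374.

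[10] R. Díaz Hernández Rojas, C. S. Hidalgo Calva and I. Pérez Castillo, arXiv:1803.11269.

[11] R. Ducatez, arXiv:1806.07681.

[12] D. Chafaï, D. García-Zelada and P. Jung, arXiv:2012.04633.

[13] C. Maldonado and R. Salgado García, arXiv:1812.11407.

[14] A. A. Balkema and L. de Haan, Theory Probab. Appl. **23**, 77 (1978); **23**, 341 (1979).

[15] G. Pólya and I. Schur, J. Reine Angew. Math. **144**, 89 (1914); B. Ya. Levin, *Distribution of Zeros of Entire Functions* (AMS, 1980), Ch. VIII.

[16] L. H. Harper, Ann. Math. Statist. **38**, 410 (1967).

[17] H. H. Schaefer, *Banach Lattices and Positive Operators* (Springer, 1974), Ch. V, §§5–6.

[18] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

---

# Supplemental Information

## I. Estimates valid for every confining potential

Put $\gamma=2\alpha N$, $y=\gamma x$ and $V(y)=N\gamma\,\tilde v(y/\gamma)$. By the identity $\sum_{i<j}|x_i-x_j|=\sum_k(2k-N-1)x_k$ [6], the ordered positions have density

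$$Z^{-1}\prod_kg_k(y_k),\qquad g_k(y)=e^{(k-1/2)y-V(y)}.$$

In Parts I and II, the quantities $\mathcal N,m,\rho,\sigma,w_K$ refer to the variable $y$. Equation (10) is then the first inequality of the following lemma.

**Lemma 1.** *The function $\log\rho+V$ is $C^1$, and*

$$|(\log\rho+V)'-m|\le\tfrac12,\qquad|(\sigma^2)'|\le\rho.\tag{S1}$$

*This remains true if a step function is added to $V$.*

*Proof.* Set $L_0=R_{N+1}=1$ and

$$L_k(y)=\int_{-\infty}^yg_kL_{k-1},\qquad R_k(y)=\int_y^\infty g_kR_{k+1}.$$

The density of $y_k$ is $f_k=g_kL_{k-1}R_{k+1}/Z$, and $P_k\equiv\mathrm{Prob}[\mathcal N_y=k]=L_kR_{k+1}/Z$. Let $\bar k=\sum_kkf_k/\rho$.

Differentiate $Z\rho e^V=\sum_ke^{(k-1/2)y}L_{k-1}R_{k+1}$. The terms containing $L'$ and $R'$ cancel in pairs, because $g_{k+1}=e^yg_k$. Also, the derivative of $\langle\mathcal N_y^2\rangle$ is $\sum_k(2k-1)f_k$. Hence

$$(\log\rho+V)'=\bar k-\tfrac12,\qquad(\sigma^2)'=\rho\,(2\bar k-1-2m).$$

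Since $\bar k$ is continuous, it remains to show that $m\le\bar k\le m+1$.

Put $\lambda_k=L_k'/L_k$, so that $f_k=\lambda_kP_k$ and $\lambda_1\ge\lambda_0=0$. Suppose $\lambda_k\ge\lambda_{k-1}$ everywhere. Then $L_{k+1}'/L_k'=e^yL_k/L_{k-1}$ is nondecreasing. Integration gives $L_{k+1}\le(L_{k+1}'/L_k')L_k$, which is $\lambda_{k+1}\ge\lambda_k$.

Thus $\bar k$ is the mean of $P_k$ reweighted by a nondecreasing function of $k$, and so $\bar k\ge m$. Reflecting the line gives $N+1-\bar k\ge N-m$. ∎

The next lemma is an application of classical results on multiplier sequences. The route from real zeros to Gaussian limits is Harper's [16].

**Lemma 2.** *$\mathcal N_w$ has the law of a sum of independent Bernoulli variables, and Eq. (11) holds.*

*Proof.* A sequence $(a_k)$ is a multiplier sequence if $\sum c_kz^k\mapsto\sum a_kc_kz^k$ preserves the property of having only real zeros. We use two facts [15]:

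- A nonnegative sequence is a multiplier sequence exactly when $\sum a_kz^k/k!$ is a locally uniform limit of polynomials with only real nonpositive zeros (Pólya–Schur).
- The sequence $e^{-\ell k^2/2}$ is a multiplier sequence for $\ell\ge0$ (Laguerre).

Translate so that $w=0$. Then

$$a_k\equiv k!L_k(0)=\int_{(-\infty,0]^k}\exp\Big(-\tfrac12\int_{-\infty}^0\mathcal N_y^2\,dy\Big)\prod_{i=1}^ke^{-V(y_i)}dy_i.$$

Truncate $e^{-V}dy$ and approximate it by finitely many atoms. Read from left to right, the series $\sum a_kz^k/k!$ is built from $1$ by two operations. An atom of mass $t$ multiplies it by $e^{tz}$, and an interval of length $\ell$ multiplies $a_k$ by $e^{-\ell k^2/2}$. Both preserve multiplier sequences. By reflection, the same applies to $a_j'=j!R_{N-j+1}(0)$.

Now $P_k\propto\binom Nka_ka'_{N-k}$. Its generating polynomial is obtained from $(1+z)^N$ by applying $a'$, reversing the coefficients, and applying $a$. Its zeros are therefore real, and they remain real when the approximation is removed. Its linear factors give the Bernoulli variables.

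The Berry–Esseen theorem now yields

$$\mathrm{Prob}[y_K\le y]=\mathrm{Prob}[\mathcal N_y\ge K]=\Phi\big(z\sigma_K/\sigma(y)\big)+O(1/\sigma(y)),$$

where $z=(m(y)-m(w_K))/\sigma_K$. By Eq. (S1), $|\sigma^2(y)-\sigma_K^2|\le|z|\sigma_K$. For $|z|\le\sigma_K/2$ the right side above is thus $\Phi(z)+O(1/\sigma_K)$. Monotonicity in $y$ extends this to all $z$, which gives Eq. (11). ∎

**Lemma 3.** *For $\ell>0$, let $n_\pm=|m(w\pm\ell)-m(w)|$. Then*

$$\tfrac19\min(\ell^{-1},n_-,n_+)-1\le\sigma^2(w)\le7\max(1,\ell^{-1},n_-).\tag{S2}$$

*Proof.* Lower $V$ by $1$ on $(-\infty,w]$, and mark the new quantities with a hat. Put $u=\hat m-m$, $\phi=\log(\hat\rho/\rho)$ and $U=u(w)$. Then $u(\pm\infty)=0$ and $\phi(w^-)=\phi(w^+)+1$. Away from $w$, Lemma 1 gives

$$u'=(e^\phi-1)\rho,\qquad|\phi'-u|\le1.\tag{S3}$$

The change of $V$ tilts the measure by $e^{\mathcal N_w}$, sending each Bernoulli parameter $p$ to $ep/(1+(e-1)p)$. Hence

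$$(1-e^{-1})\,\sigma^2(w)\le U\le(e-1)\,\sigma^2(w).$$

Equation (S3) has two consequences.

- At an extremum of $u$ away from $w$ we have $\phi=0$, so $u$ has no minimum there below $-1$ and no maximum there above $1$. Since $U\ge0$, it follows that $u\ge-1$ everywhere.
- No point left of $w$ has both $u>1$ and $\phi<0$. Moving left from such a point, $\phi$ would keep decreasing and $u$ increasing, contrary to $u(-\infty)=0$. Likewise, no point right of $w$ has both $u>1$ and $\phi>0$.

For the upper bound, suppose $U>4\max(1,\ell^{-1},n_-)$. Then $\phi(w^+)\le0$, so $\phi(w^-)\le1$. Move left through $[w-\ell,w]$. While $u\ge U/2$ we have $\phi'\ge U/4$, hence $\phi\le1$ and $u\ge U-(e-1)n_->U/2$. These bounds therefore persist on the whole interval. They give $u(w-\ell)>1$ and $\phi(w-\ell)<0$, which is impossible.

For the lower bound, suppose $(U+1)\ell\le1/4$. If $\phi(w^-)\ge1/2$, move left again. While $\phi\ge0$ we have $u\le U$ and $\phi'\le U+1$, so $\phi\ge1/4$ on $[w-\ell,w)$. Hence $-1\le u(w-\ell)\le U-n_-/5$. Otherwise $\phi(w^+)\le-1/2$, and moving right gives $-1\le U-n_+/5$. So in every case $U+1\ge\frac15\min(\ell^{-1},n_-,n_+)$. ∎

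Finally, let $\mathbb P_0$ be the product measure with factors proportional to $g_k$. By the rearrangement inequality, the increasing arrangement of $N$ given points has the largest weight. Therefore

$$\mathrm{Prob}[A]\le N!\,\mathbb P_0[A]\ \text{ for all }A,\qquad\mathrm{Prob}[A]\ge\mathbb P_0[A]/N!\ \text{ for permutation-invariant }A.\tag{S4}$$

For all but countably many $c$, the minimizer of $\tilde v(x)-cx$ is unique. Laplace's method then bounds $\mathbb P_0[|x_{\lceil cN\rceil}-Q(c)|>\delta]$ by $e^{-aN^2}$, for some $a>0$ and all large $N$. By Eq. (S4), $x_{\lceil cN\rceil}\to Q(c)$ in probability. Integrating over $c$ gives

$$m(\gamma x)/N\to G(x)\quad\text{at continuity points of }G.\tag{S5}$$

## II. Forces of bounded variation

We prove Theorem 1. Equation (5) follows from its first assertion by dominated convergence.

*Choice of $c$.* Write the right derivative of $\tilde v$ as $B=B_1-B_2$, with $B_1$ and $B_2$ nondecreasing. For almost every $c$, the monotone functions $Q$, $B_1\circ Q$ and $B_2\circ Q$ have finite derivatives at $c$, and $c$ is not an endpoint of an interval on which $Q$ is constant. Fix such a $c$, translate so that $Q(c)=0$, and put $K=\lceil cN\rceil$. As $x\to0$,

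$$(G(x)-c)/x\to1/Q'(c)\in(0,\infty].$$

We claim that, for some $\delta$ and $C$,

$$C^{-1}\le\frac{B(x)-c}{G(x)-c}\le C\qquad(0<|x|\le\delta),\tag{S6}$$

and that the ratio tends to $1$ as $x\to0$ if $G$ is continuous at $0$. To see this, consider

$$\bar v(x)=\sup_{0<s<1}\big[\tilde v(Q(s))+s(x-Q(s))\big].$$

This convex function has right derivative $G$, lies below $\tilde v$, and touches $\tilde v$ at every $Q(s)$. If $G$ jumps at $0$, then $B(0^-)\le G(0^-)<c<G(0)\le B(0)$, which gives Eq. (S6).

Otherwise, $B_i(x)$ lies between the one-sided limits of $B_i\circ Q$ at $G(x)$. Hence $(B(x)-B(0))/(G(x)-c)$ has a finite limit. In particular $B$ is continuous at the minimizer $0$, so $B(0)=c$. The limit is $1$, because $\int_0^x(B-c)=\int_0^x(G-c)$ at the points $x=Q(s)$, which accumulate at $0$. This proves the claim.

Take $\pm\delta$ to be continuity points of $G$. Put $J=[-\gamma\delta,\gamma\delta]$, $M=m-cN$ and $\beta(y)=N(B(y/\gamma)-c)$. Lemma 1 becomes

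$$M'=\rho,\qquad|(\log\rho)'-M+\beta|\le\tfrac12\quad\text{a.e.}\tag{S7}$$

*The case $Q'(c)>0$.* Let $\kappa=\Delta^{-2}$ and $0<\varepsilon<\kappa/10$. After shrinking $\delta$, we have $|\beta-\kappa y|\le\varepsilon|y|$ on $J$. By Eq. (S5), we also have $|M-\kappa y|\le\varepsilon|y|$ at the ends of $J$ for large $N$.

Suppose the maximum of $M-\kappa y-\varepsilon\sqrt{1+y^2}$ on $J$ exceeds $1$. It is then attained in the interior, and nearby $\rho>\kappa/2$ and $M-\beta>1$. By Eq. (S7), the second derivative there is at least $\kappa/4-\varepsilon>0$, a contradiction. The lower bound is symmetric. Letting $\varepsilon\to0$ and using Lemma 3 with $\ell=1$, we obtain for each fixed $y$

$$\limsup_N|M(y)-\kappa y|\le1,\qquad\limsup_N\sigma^2(y)\le7(\kappa+2).$$

Define $\xi_j=y_{K+j}/\Delta-\Delta(K+j-\frac12-cN)$. Chebyshev's inequality for $\mathcal N_y$ gives

$$\limsup_N\mathrm{Prob}[|\xi_j|>A]\le C/A^2$$

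for large $A$, with $C$ independent of $j$.

Condition on $\xi_{-n}=s$ and $\xi_n=t$, where $|s|,|t|\le A$. The intermediate particles lie in a bounded interval, on which $V(y)-V(0)-cNy\to\kappa y^2/2$ uniformly. Their conditional law therefore approaches that of independent standard Gaussians $\xi_j$ constrained by $\xi_j<\xi_{j+1}+\Delta$. The convergence is in total variation and is uniform in $s,t$.

We treat this chain by Kunz's transfer operator method [7]. On $L^2(d\Phi)$ let $(\mathcal Tf)(W)=\int_{-\infty}^{W+\Delta}f\,d\Phi$. The law of $\xi_0$ in the chain is proportional to

$$(\mathcal T^{n-1}\mathbb 1_{(s-\Delta,\infty)})(W)\;(\mathcal T^{n-1}\mathbb 1_{(-t-\Delta,\infty)})(-W)\;d\Phi(W).\tag{S8}$$

The operator $\mathcal T$ is compact and irreducible, with a nonnegative kernel. By Jentzsch's theorem [17], its spectral radius $\lambda>0$ is an algebraically simple eigenvalue with strictly positive left and right eigenfunctions.

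If $f$ is an eigenfunction whose eigenvalue has modulus $\lambda$, pairing with the left eigenfunction gives $|\mathcal Tf|=\mathcal T|f|$. Then $f$ has constant phase, so the eigenvalue is $\lambda$. Hence $\lambda^{-n}\mathcal T^n$ converges in norm to a projection of rank one. Differentiating the eigenvalue equation identifies the right eigenfunction as $E_\Delta(W+\Delta)$.

Thus the law (S8) converges to $F_\Delta$, uniformly for $|s|,|t|\le A$. Letting $N$, $n$ and $A$ tend to infinity, in that order, completes this case. It also shows that $F_\Delta$ is log-concave, being a limit of marginals of log-concave laws [18].

*The case $Q'(c)=0$.* By Eqs. (S5) and (S6), there are $a,\eta>0$ such that the following hold on $J$ for large $N$:

- $\pm M(\pm\gamma\delta)\ge\eta N$;
- $\beta$ has the sign of $y$, and $a|\beta|\le\eta N$;
- $|\beta(y')|\ge a|\beta(y)|$ whenever $y'/y\ge1$.

Use $M$ as the independent variable, so that $d\rho/dM=(\log\rho)'$. Fix $y>0$ in $J$. To its right, Eq. (S7) gives $d\rho/dM\le M+\frac12-a\beta(y)$. If $M(y)<a\beta(y)-\frac12$, integrate up to this value of $M$, which is reached within $J$. Positivity of $\rho$ gives

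$$\rho(y)\ge\tfrac12\big(a\beta(y)-\tfrac12-M(y)\big)^2.$$

Together with the symmetric argument for $y<0$, this shows that almost everywhere on $J$

$$a|\beta|\le|M|+\tfrac12+\sqrt{2\rho},\qquad|d\rho/dM|\le C(1+|M|+\sqrt\rho).\tag{S9}$$

Let $\rho_0=\rho(w_K)$, and note that $|M(w_K)|\le\frac12$. For $1\le R\le\eta N$, let $X$ be the maximum of $|\rho-\rho_0|$ on $\{|M|\le R\}$. Equation (S9) gives $X\le CR(R+\sqrt{\rho_0}+\sqrt X)$, and hence

$$|\rho-\rho_0|\le C'R(R+\sqrt{\rho_0})\quad\text{on }\{|M|\le R\}.\tag{S10}$$

We have $\rho_0\le CN^2$, since $|d\rho/dM|\le CN$ on $J$ and $\min_J\rho\le N/|J|$. We also have $\rho_0\to\infty$. Otherwise, along a subsequence, Eqs. (S9) and (S10) would bound $\rho$ and $\beta$ on the interval $\{|M|\le1\}$. Because $Q'(c)=0$, $|\beta|$ diverges uniformly on $J$ outside any fixed neighborhood of $0$. The interval would thus shrink to a point while carrying mass $2$ at bounded density, which is impossible.

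Apply Eq. (S10) with $R=\varepsilon\sqrt{\rho_0}$ and $\varepsilon$ small but fixed. It gives $\rho_0/2\le\rho\le2\rho_0$ on that range. Lemma 3 with $\ell=\varepsilon/(4\sqrt{\rho_0})$ then gives $\sigma_K^2\asymp\sqrt{\rho_0}$.

Applying Eq. (S10) again with $R=\rho_0^{1/3}\gg\sigma_K$ gives $\rho=(1+o(1))\rho_0$ on $\{|M|\le R\}$. By Eq. (11), $\rho_0(y_K-w_K)/\sigma_K$ converges to a standard Gaussian. ∎

## III. Perturbations of the harmonic trap

We prove Theorem 2, returning to the variable $x$. For a compactly supported probability measure $\nu$, put $v_\nu(x)=\alpha\int|x-t|\,d\nu(t)$. If $v=v_\nu+h+\text{const}$, the electric field representation [8] reads

$$\mathcal H=N^2\sum_ih(x_i)+\alpha N\int\mathcal E(x)^2dx+\text{const},\qquad\mathcal E(x)=\mathcal N_x-N\nu(-\infty,x].\tag{S11}$$

Call $v$ *elementary* if it has such a decomposition in which:

- $\nu$ is uniform on a finite union $\Sigma$ of disjoint closed intervals of commensurable lengths;
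- $h$ vanishes on $\Sigma$ and is at least a positive multiple of $\mathrm{dist}(\cdot,\Sigma)^2$.

The harmonic potential is elementary, with $\Sigma=[-\alpha,\alpha]$ and $h=\frac12\mathrm{dist}(\cdot,\Sigma)^2$.

A *shape* $S$ is a finite union of nondegenerate closed intervals with rational endpoints. Let $X^S_{k,n}$ be the $k$-th smallest of $n$ independent uniform points of $S$.

**Lemma 4.** *Let $v$ be elementary and $\eta>0$. There is $n_0$ with the following property. For every $n\ge n_0$, shape $S$ and positive integer $p$, there are a multiple $N$ of $np$ and an elementary $\hat v$ such that:*

- *$\|\hat v-v\|_\omega\le\eta$;*
- *in the potential $\hat v$ at size $N$, each $x_{qn+k}$ with $0\le q<N/n$ and $1\le k\le n$ is within $\eta$, in total variation, of an increasing affine image of $X^S_{k,n}$.*

*Proof.* We may assume that $S\subset[-1,1]$ has mean zero. For suitably divisible $N$, cut $\Sigma$ into $N/n$ cells of length $b=n|\Sigma|/N$, with centers $z_q$. Given $0<\tau\le1/8$, define the *wells* $z_q+\tau bS$ and the *blocks* $z_q+\tau b[-2,2]$. The components of the complement of the blocks are the *corridors*. Each has length at least $b/2$.

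Let $\hat\nu$ be uniform on the union of the wells. Choose a $C^{1,1}$ function $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals $1$ on $S$, with $1-\chi$ at least a positive multiple of $\min(1,\mathrm{dist}(\cdot,S)^2)$. For $H>0$, put

$$\hat h=h+\frac H{N^2}\Big[1-\sum_q\chi\Big(\frac{x-z_q}{\tau b}\Big)\Big].$$

Then $\hat v=v_{\hat\nu}+\hat h+\text{const}$, with the same constant as in $v$, is elementary.

In each cell, $\nu$ and $\hat\nu$ have equal mass and mean, so their potentials agree outside that cell. For fixed $n,S,\tau,H$, the difference $f=\hat v-v$ therefore satisfies $f=O(N^{-2})$, $f'=O(N^{-1})$ and $f''=O(1)$. Concavity of $\omega$ gives

$$\|f\|_\omega\le\frac CN+C\sup_{0<t\le1}\frac{\min(t,1/N)}{\omega(t)}=\frac CN+\frac C{N\omega(1/N)}\longrightarrow0.$$

Let $\mu$ be the measure $e^{-N^2\hat h}dx$, normalized so that every block has mass $n$. A corridor has mass at most

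$$\frac{ne^{-H}(b+C/N)}{\tau b|S|},$$

which is $O(e^{-H})$ uniformly in $N$. The mass of a block outside its well does not depend on $N$, and it tends to zero as $H\to\infty$. Given $\varepsilon>0$ and $n$, first choose $\tau$ so that $4\alpha|\Sigma|\tau n^3\le\varepsilon$. Then choose $H$ so that both of these masses are at most $\varepsilon$.

We now use a Peierls argument. The field $\mathcal E$ is integer valued on the corridors. Call a corridor *good* if it is empty and $\mathcal E=0$ on it, and *bad* otherwise. A block between two good corridors holds $n$ particles and has $|\mathcal E|\le n$, so its field energy is at most $\varepsilon$. Its weight is therefore at least $e^{-\varepsilon}n^n/n!$. A block with any prescribed number $k$ of particles has weight at most $n^k/k!\le n^n/n!$.

A corridor that holds $j$ particles and has field $i$ at its left end has weight at most

$$\frac{\varepsilon^j}{j!}\exp\Big[-\tfrac12\alpha|\Sigma|\,n\;\mathrm{dist}(0,[i,i+j])^2\Big].$$

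Let $\delta$ be the sum of these bounds over $(i,j)\ne(0,0)$. Then $\delta\to0$ as $\varepsilon\to0$ and $n\to\infty$.

Consider a maximal run of $r$ bad corridors, together with its at most $r+1$ adjacent blocks. The field vanishes at both ends of this region, so its weight factors out. The pairs $(i,j)$ of its corridors determine the occupations of its blocks. Comparing with the configurations in which these corridors are all good bounds the probability of the run by $\delta^re^{\varepsilon(r+1)}$. A given corridor is therefore bad with probability at most $\sum_{r\ge1}r\,\delta^re^{\varepsilon(r+1)}$.

If both corridors next to block $q$ are good, the block contains exactly the particles $qn+1,\dots,qn+n$. Their conditional density is within a factor $e^{\pm\varepsilon}$ of that of $n$ sorted independent samples from $\mu/n$ on the block. Up to total variation $\varepsilon$, these samples are uniform on the well.

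Choosing $\varepsilon$ small and $n_0$ large, in terms of $\eta$ and $\alpha|\Sigma|$ only, and taking $N$ large last, proves the lemma. ∎

**Lemma 5.** *Let $0<\eta<1/9$.*

*(i) For every $n$ there is a shape such that each $X^S_{k,n}$ is at Kolmogorov distance at least $\frac13-3\eta$ from all log-concave laws.*

*(ii) Let $F_*$ be a continuous CDF that increases strictly from $0$ to $1$ on a compact interval. There is $\delta>0$ such that, for all large $n$, some shape makes at least $\delta n$ of the variables $X^S_{k,n}$ lie within Kolmogorov distance $\eta$ of a translate of $F_*$.*

*Proof.* (i) Take $S=\bigcup_{i=1}^I[\Lambda^i,\Lambda^i+1]$, with $I\ge n/\eta$ and $\Lambda$ a large integer. The CDF $F$ of $X^S_{k,n}$ rises by at most $\eta$ on each component. Some $t=\Lambda^i+1$ therefore has $\frac23-\eta\le F(t)\le\frac23$, and $F$ is constant on $[t,\Lambda t/2]$.

A log-concave law within $\frac13-3\eta$ of $F$ would have a tail function $\Psi$ with

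$$\Psi(0)\ge\tfrac23,\qquad\Psi(t)\le\tfrac23-2\eta,\qquad\Psi(\Lambda t/2)\ge3\eta.$$

Since $\Psi$ is log-concave [18], the first two bounds give $\Psi(\Lambda t/2)\le(1-3\eta)^{\Lambda/2}$. This contradicts the third when $\Lambda$ is large.

(ii) Place at least $\sqrt n/(5A)$ disjoint windows of half-width $A/\sqrt n$ in $[\frac14,\frac34]$, with centers $t_i$. Put $Z_i(t)=\sqrt n\,(t-t_i)/\sqrt{t_i(1-t_i)}$. Choose a bounded, strictly increasing function $g$ on $(0,1)$ that equals a constant plus $F_*^{-1}(\Phi(Z_i(t)))$ on window $i$.

Let $U_{k,n}$ be the order statistics of $n$ independent uniform variables on $(0,1)$. If $|k/n-t_i|\le\varepsilon/\sqrt n$, the Berry–Esseen bound for the binomial law puts $Z_i(U_{k,n})$ within $O(\varepsilon)+o(1)$ of $\Phi$. For fixed large $A$ and small $\varepsilon$, the law of $g(U_{k,n})$ is then within $\eta/2$ of a translate of $F_*$. At least $\varepsilon n/(5A)$ indices qualify.

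Finally, keep $n$ fixed and approximate the law of $g(U)$, with $U$ uniform, weakly by uniform laws on shapes. The order statistics converge in Kolmogorov distance, because their limiting CDFs are continuous. ∎

*Proof of Theorem 2.* Start from $v_0=x^2/2$ and $N_0=1$, and fix $0<\varepsilon_0<1/9$. At step $j$, apply Lemma 4 to $v_{j-1}$ with $p=N_{j-1}$ and $\eta_j=\varepsilon_02^{-j}N_{j-1}^{-3}$. This produces $v_j$, $n_j\ge2$ and $N_j$.

The potentials converge to some $v$ with $\|v-v_0\|_\omega\le\varepsilon_0$. Replacing $v_j$ by $v$ changes $\mathcal H$ at size $N_j$ by at most $2^{-j}$. The conclusion of step $j$ thus holds for $v$, with an error that tends to zero.

At odd steps, use the shape of Lemma 5(i) with $\eta=\eta_j$. Since every $F_\Delta$ is log-concave, this proves (a).

At even steps, use Lemma 5(ii). Let $F_*$ range over a countable weakly dense family and $\eta$ over a sequence tending to zero, with each pair used infinitely often. Take $c$ uniform on $(0,1)$. Because $n_jN_{j-1}$ divides $N_j$, the residues of $\lceil cN_j\rceil$ modulo $n_j$ are independent and uniform.

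Each use of a pair $(F_*,\eta)$ therefore selects a qualifying index with probability at least $\delta(F_*,\eta)>0$. By the second Borel–Cantelli lemma, almost every $c$ qualifies infinitely often for every pair. A diagonal sequence proves (b). ∎

## IV. The Cantor potential

Put $r=N^{-2/(1+\theta)}$ and $\varepsilon_N=Nr^D$. Since $2D>1+\theta$, $\varepsilon_N$ is a negative power of $N$. Since $\theta<1$, we have $\gamma r\to0$. Write $\mathrm d(x)=\mathrm{dist}(x,\mathcal C)$.

*The mean count.* Let $T$ be the cumulative function of $e^{-N^2h}dx$, normalized to total mass $N$. The $r$-neighborhood of $\mathcal C$ has length $\asymp r^{1-D}$, and $N^2h\le1$ on it. Everywhere, $N^2h\ge\mathrm d/(2r)-1$. Hence

$$T'\le C(\varepsilon_N/r)\,e^{-\mathrm d/2r}.\tag{S12}$$

In particular each gap, including the two unbounded ones, has mass at most $C\varepsilon_N$.

Choose $k$ with $2^{-k}\asymp r^D$, and let $x$ be an endpoint of a generation-$k$ interval. These intervals have equal mass, and exactly a fraction $G(x)$ of them lie to the left of $x$. For each $j\le k$, the $2^{j-1}$ gaps of generation $j$ also have equal mass, and the number to the left of $x$ is within $1$ of $2^{j-1}G(x)$. Summing, and using monotonicity between endpoints, gives

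$$\sup_x|T-NG|\le C\varepsilon_N\log N\longrightarrow0.$$

Write $m'=e^\phi T'$ and $u=m-T$. For large $N$, Eq. (10) gives

$$u'=(e^\phi-1)T',\qquad|\phi'-\gamma u|\le\gamma,\qquad u(\pm\infty)=0.$$

The argument at extrema used for Eq. (S3) shows that $|u|\le1$. Therefore

$$|m-NG|\le2,\qquad|\phi'|\le2\gamma.\tag{S13}$$

An interval of radius $1/\gamma$ centered on $\mathcal C$ has $T$-mass at least of order $N^{1-D}$. Its $m$-mass exceeds this by at most $2$. So $\phi\le C$ on $\mathcal C$, and $\phi\le C+2\gamma\,\mathrm d$ everywhere. With Eq. (S12) and $\gamma r\to0$, this yields

$$\rho\le C(\varepsilon_N/r)\,e^{-\mathrm d/3r}.\tag{S14}$$

*Proof of Theorem 3(a).* Put $r'=r\log^2N$. By Eq. (S14), all particles lie within $r'$ of $\mathcal C$ with probability tending to one. The same bound shows that any interval of length $O(r')$ contains a particle with probability $O(\varepsilon_N\log^2N)\to0$.

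Suppose $(x_K-a_N)/s_N$ converges in law along a subsequence. The second fact forces $s_N/r'\to\infty$. Fix $R\ge1\ge t>0$. By self-similarity, for large $N$ the part of the $r'$-neighborhood of $\mathcal C$ within $Rs_N$ of $a_N$ is covered by at most $C(R/t)^D$ intervals of length $3ts_N$.

Rescale, and pass to a subsequence on which these intervals converge. The support of the limit law in $(-R,R)$ is then covered by at most $C(R/t)^D$ closed intervals of length $3t$. As $R$ and $t$ are arbitrary, the support has dimension at most $D$.

Now suppose $\min_Kd_K\to0$ along a subsequence. Center and scale so that the approximating laws have mean zero and variance one. Such log-concave laws are tight and have uniformly bounded densities. A subsequence of the particle laws would thus converge to a law with a density, contradicting $D<1$. ∎

*Proof of Theorem 3(b).* Choose $k$ so that $n=N2^{-k}\asymp N^{(1-D)/(1+D)}$. In the variable $y$, a generation-$k$ interval has length $\ell=\gamma(n/N)^{1/D}\asymp1/n$.

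Discard the indices within $\varepsilon n/5$ of $n\mathbb Z$. For any other $K$, Eq. (S13) places $w_K$ in a generation-$k$ interval and gives

$$\varepsilon n/5-5\le n_\pm\le2n+4.$$

Lemma 3 yields $\sigma_K^2\asymp n$. Equation (8) follows from Eqs. (11) and (S13).

By Eq. (8), the quartiles $w_\pm$ satisfy $NG(w_\pm)=K\pm(\Phi^{-1}(3/4)+o(1))\sigma_K$. Since $G$ is Hölder continuous of exponent $D$, their distance is at least a constant times $(\sqrt n/N)^{1/D}\asymp N^{-\zeta}$.

For the upper bound, choose $n'=N2^{-k'}\asymp\sqrt n$ such that $\varepsilon n'/5\ge\sigma_K$ for all retained $K$. Discard also the indices within $\varepsilon n'/5$ of $n'\mathbb Z$. Both quartiles then lie in one generation-$k'$ interval, of length $(n'/N)^{1/D}\asymp N^{-\zeta}$. For large $N$, fewer than $\varepsilon N$ indices have been discarded. ∎

*Proof of Eq. (12).* The event $x_K\ge w$ says that at least $N-K+1$ particles lie in $[w,\infty)$. By Eq. (S4), its probability is within a factor $N!$ of $\prod_{k\ge K}\mathbb P_0[x_k\ge w]$.

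Put $c_k=(k-\frac12)/N$. Since $h$ grows superlinearly, Laplace's method applies uniformly in $k$ and gives

$$-\frac{\log\mathbb P_0[x_k\ge w]}{N\gamma}=\min_{x\ge w}(\tilde v-c_kx)-\min_x(\tilde v-c_kx)+o(1).$$

For $w\in\mathcal C$, the difference of minima equals $\int_{-\infty}^w(G-c_k)_+\,dx$, because $h$ is nonnegative and vanishes on $\mathcal C$. Summing over $k\ge\lceil cN\rceil$ gives Eq. (12).

Finally, $G(Q(c)+t)-c\le Ct^D$. For almost every $c$, the Borel–Cantelli lemma gives $\lceil2^kc\rceil-2^kc\ge k^{-2}$ for all large $k$. Hence $G(Q(c)+2^{-k/D})-c\ge2^{-k}k^{-2}$. It follows that $G(Q(c)+t)-c=t^{D+o(1)}$ as $t\downarrow0$, and integration gives the exponent $1+2D$. ∎
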